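# Coverage Games with Hereditary Criteria: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a coverage game, a tester tries to reach as many goals as possible in a finite game graph, and a nondeterministic system tries to stop him. Wang, Wu, Schewe, and Huang showed that deciding whether the system can hold the tester to a given gain is NP-complete when every goal is a single node. With arbitrary sets of nodes as goals, the problem is PSPACE-complete. We determine its complexity, on unrestricted game graphs, for every *hereditary coverage criterion*, that is, every class of goal–node incidence matrices closed under submatrices. The problem is always in PTIME, NP-complete, or PSPACE-complete. Three families of matrices mark the boundary between NP and PSPACE for constant gains, and a fourth joins them for binary gains. The same classification holds for almost-sure and limit-sure guarantees in concurrent stochastic games. For a fixed rational probability strictly between 0 and 1, single-node goals and one random node already give PSPACE-hardness.

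## 1 Introduction

A coverage criterion tells a tester which parts of the *software under test* (*SUT*) he should exercise. If the SUT is nondeterministic, the coverage he obtains also depends on her responses. The two then play a game on a finite graph. The largest gain that he can force is the *maximal coverage guarantee* (*MCG*), and the *MCG decision problem* asks whether it is at most a given number.

The difficulty of this problem depends on the criterion. It is PSPACE-complete when a goal may be any set of nodes [3]. Wang, Wu, Schewe, and Huang [9] proved that it is NP-complete for node coverage, with constant or general gains. Many criteria lie between these two. A tester may count nodes together with the load levels reached, or some goals may also be met by visiting a shared node. We ask how far the NP bound extends, and answer the question for all criteria that are closed under deleting goals and nodes.

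The paper makes two contributions.

- We classify every such criterion as in PTIME, NP-complete, or PSPACE-complete (Theorem 1). Unless NP = PSPACE, the NP bound for constant gains holds exactly when the criterion omits a member of each of three explicit families of matrices. For binary gains, it must also omit a member of a fourth. The main theorem of [9] is the case of identity matrices.
- We prove the same classification for games with simultaneous moves and random transitions, when the guarantee must hold almost surely or limit surely (Theorem 2). For fixed rational probabilities strictly between 0 and 1, the problem is PSPACE-hard already for single-node goals (Theorem 3).

Section 2 discusses earlier work. Sections 3 and 4 define the games and the criteria. Section 5 states the results, proves the lower bounds of Theorem 1, and explains the upper bounds. Appendix A contains all remaining proofs.

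## 2 Related work

The closest work is that of Wang et al. [9]. Their NP witness assigns to each node a number and a *pseudo trap*, a set of nodes that the SUT concedes to the tester. They obtain these sets from strongly connected components under *log-consistent* strategies, which repeat earlier choices. We take from them the idea of conceding one set after another. We construct the sets differently, so that the construction also works with simultaneous moves. We also need summaries of the past, because gains no longer add up over disjoint sets of nodes.

Chatterjee, de Alfaro, and Majumdar [3] proved PSPACE-completeness for arbitrary goals. They also proved NP-completeness, in our orientation of the problem, when the tester can always force a return to the initial node. This restricts the graph, whereas we restrict only the goals. Kupferman and Shenwald [7] study weighted combinations of objectives, including reachability objectives.

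Fijalkow and Horn [6] studied the problem of reaching *all* goals. Bose et al. [2] extend this study and organize it by the size of the goals. For maximization, they show coNP-hardness of the tester's problem for singletons and PSPACE-completeness for goals of size at most two. One of our three hard families is a form of the latter case. Size does not determine the boundary, however: some of our NP-complete criteria allow arbitrarily many goals of arbitrary size.

We use the PSPACE-completeness of subset-sum games, shown by Fearnley and Jurdziński [5] following Travers [8]. We also use the algorithms of de Alfaro, Henzinger, and Kupferman [4] for concurrent reachability. Lemma 7 is a version of the theorem of Balogh and Bollobás [1] on unavoidable traces.

## 3 Preliminaries

We write $[i,j]$ for the integers from $i$ to $j$, and $A-B$ for set difference.

**Definition 1.** *(Game graph)* A game graph $G=\langle V_1,V_2,E\rangle$ is a finite directed graph in which every node has a successor. Its node set $V$ is partitioned into the nodes $V_1$ of the tester and the nodes $V_2$ of the SUT. ∎

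**Definition 2.** *(Plays and strategies)* A *play* $\psi$ is an infinite path, and $[\![\psi]\!]$ is its set of nodes. A *strategy* maps each play prefix to a successor of its last node. A node $r$, a tester strategy $\sigma_1$, and an SUT strategy $\sigma_2$ determine the play $\mathsf{play}(r,\sigma_1,\sigma_2)$, which starts in $r$ and follows the strategy of the owner of each node. ∎

A *submatrix* of a 0/1 matrix is obtained by deleting and permuting rows and columns.

## 4 Coverage games and criteria

**Definition 3.** *(Coverage game)* A coverage game consists of a game graph, an initial node $r$, a finite set $Q$ of *goals*, a set $F_q\subseteq V$ for each $q\in Q$, and a gain function $\nu:Q\to\mathbb N$. ∎

We extend $\nu$ to sets of goals by summation. For $S\subseteq V$, let

$$\mathsf{cov}(S)=\{q\mid F_q\cap S\neq\emptyset\},\qquad f(S)=\nu(\mathsf{cov}(S)).$$

The MCG is $\mathsf{mcg}(r)=\max_{\sigma_1}\min_{\sigma_2}f([\![\mathsf{play}(r,\sigma_1,\sigma_2)]\!])$. *Constant* $\nu$ means that all gains are 1. *General* $\nu$ means that gains are given in binary.

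The *goal matrix* has a row for each goal and a column for each node that lies in some $F_q$. Its entry at $(q,v)$ is 1 exactly when $v\in F_q$. Nodes outside all goals do not appear in it.

**Definition 4.** *(Criterion, MCG decision problem)* A (hereditary) *criterion* is a class $\mathcal C$ of 0/1 matrices that is closed under submatrices. The problem $\mathrm{MCG}(\mathcal C)$ takes a number $c$ and a coverage game whose goal matrix is promised to lie in $\mathcal C$. It asks whether $\mathsf{mcg}(r)\le c$. ∎

The criterion is fixed, and the polynomials in our upper bounds may depend on it.

We need five families of matrices, indexed by $k\ge1$. We describe each by the sets that form its rows. All nodes $a_i$, $b_j$, and $b$ are distinct.

| Matrix | Rows |
|---|---|
| $I_k$ | $\{a_i\}$, for $i\in[1,k]$ |
| $M_k^{=}$ | $\{a_i,b_i\}$, for $i\in[1,k]$ |
| $M_k^{\neq}$ | $\{a_i\}\cup\{b_j : j\in[1,k],\ i\neq j\}$, for $i\in[1,k]$ |
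| $M_k^{>}$ | $\{a_i\}\cup\{b_j : j\in[1,k],\ i>j\}$, for $i\in[1,k]$ |
| $H_k$ | $\{a_i,b\}$ and $\{a_{k+i}\}$, for $i\in[1,k]$ |

The columns are the nodes that occur in some row. A criterion *admits* a family if it contains all its members. In each family, the $k$-th member is a submatrix of the next. Hence, if $\mathcal C$ does not admit a family, then for all large $k$ no matrix in $\mathcal C$ has the $k$-th member as a submatrix.

## 5 Complexity of the MCG decision problem

Our main result covers all hereditary criteria.

**Theorem 1.** *For every criterion $\mathcal C$, the complexity of $\mathrm{MCG}(\mathcal C)$ is as follows.*

| $\mathcal C$ admits | constant or unary $\nu$ | general $\nu$ |
|---|---|---|
| not $I$ | in PTIME | in PTIME |
| $I$, but none of $H,M^{=},M^{\neq},M^{>}$ | NP-complete | NP-complete |
| $H$, but none of $M^{=},M^{\neq},M^{>}$ | NP-complete | PSPACE-complete |
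| one of $M^{=},M^{\neq},M^{>}$ | PSPACE-complete | PSPACE-complete |

Since $I_k$ is a submatrix of the other four matrices, exactly one row applies. Node coverage belongs to the second row. Here are two further examples, for a fixed $t\ge1$.

- Allow any goals of size at most one, together with $t$ nested families of goals, such as "the load is at least $j$" for $j=1,2,\dots$ Each of $H_k,M_k^{=},M_k^{\neq},M_k^{>}$ has at least $k-1$ pairwise incomparable rows of size at least two. The second row therefore applies.
- Allow any goals that have at most one node outside a common set of $t$ nodes. This criterion admits $H$. For $k\ge2t+2$, deleting $t$ columns from $M_k^{=}$, $M_k^{\neq}$, or $M_k^{>}$ leaves a row of size at least two. The third row applies, so constant and general gains lead to different completeness results.

We first prove the lower bounds and then explain the NP upper bound. The full proofs of the upper bounds are in Appendix A.

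### 5.1 Hardness

The first lemma is known [3, 9]. We recall a reduction that follows [3].

**Lemma 1.** *If $\mathcal C$ admits $I$, then $\mathrm{MCG}(\mathcal C)$ is NP-hard for constant $\nu$.*

*Proof.* Take an undirected graph with at least one edge. At $r$, the tester chooses an edge. The SUT moves to one of its endpoints, and the play returns to $r$. Each vertex of the undirected graph is a singleton goal. The SUT can confine her answers to a minimum vertex cover. By trying every edge, the tester forces her answers to form a vertex cover. Thus the MCG is the vertex cover number. ∎

**Lemma 2.** *If $\mathcal C$ admits $M^{=}$, $M^{\neq}$, or $M^{>}$, then $\mathrm{MCG}(\mathcal C)$ is PSPACE-hard for constant $\nu$.*

*Proof.* As in [3, 6], the players choose an assignment for a quantified Boolean formula in CNF with nonempty clauses. Let its variables be $x_1,\dots,x_n$, in quantifier order, and number the literals $\ell_1,\dots,\ell_{2n}$. Put $k=6n$ and $t_s=2n+2s-1$. The goals $q_1,\dots,q_k$ are the rows of the $k$-th member of the admitted family.

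The variables are assigned in order, the existential ones by the tester and the universal ones by the SUT. Each value of $x_i$ leads through a path of two nodes, one for each literal $\ell_s$ of $x_i$. This node is $a_{t_s}$ if $\ell_s$ becomes true, and $a_{t_s+1}$ otherwise. After this phase, exactly one of $q_{t_s},q_{t_s+1}$ is covered for each $s\in[1,2n]$, and no other goal is.

The SUT now chooses a clause, and the tester chooses a literal $\ell_s$ in it. The play follows a path that depends on $s$ and ends in an absorbing node. Let $\chi=1$ if $\ell_s$ is true and $\chi=0$ otherwise.

- For $M^{=}$, the path is $b_{t_s+1}$. The total gain is $2n+\chi$.
- For $M^{\neq}$, the path is $b_{t_s}$, which covers every goal except $q_{t_s}$. The total gain is $6n-1+\chi$.
- For $M^{>}$, the path is $b_{t_s}a_sa_{s-1}\cdots a_1$. It covers the $4n-2s+1$ goals with index above $t_s$, and the goals $q_1,\dots,q_s$. Of the goals with index in $[2n+1,t_s]$, exactly $s-1+\chi$ are covered. The total gain is $4n+\chi$.

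The choice nodes and the absorbing node lie in no goal. Unused columns become unreachable nodes with self-loops, so the goal matrix is the chosen member of the family. With $c=2n$, $6n-1$, or $4n$, respectively, we have $\mathsf{mcg}(r)\le c$ exactly when the formula is false. ∎

**Lemma 3.** *If $\mathcal C$ admits $H$, then $\mathrm{MCG}(\mathcal C)$ is PSPACE-hard for general $\nu$.*

*Proof.* In a subset-sum game, two players alternately choose one number from each of $n$ given pairs of natural numbers, written in binary. The existential player wins if the chosen numbers sum to a given target $T$. Deciding whether he wins is PSPACE-complete [5, Lemma 2].

Let the tester be the existential player, and let $N$ exceed $T$ and all numbers in the pairs. Choosing a number $z$ leads through two fresh nodes $a,a'$. They carry the goals $\{a,b\}$, of gain $2(N-z)$, and $\{a'\}$, of gain $z$. The node $b$ is the same for all choices. Let $W$ be the total gain of the goals that contain $b$.

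If the chosen numbers sum to $Z$, the gain so far is $2nN-Z$. The SUT then chooses between two endings.

- She moves to a fresh absorbing node with a singleton goal of gain $W+T$. The total gain is $2nN+W+T-Z$.
- She moves through $b$ to a fresh absorbing node with a singleton goal of gain $2nN-T$. The total gain is $2nN+W+Z-T$.

The smaller total is $2nN+W-|Z-T|$. Hence $\mathsf{mcg}(r)\le2nN+W-1$ exactly when the existential player loses. The goal matrix is a submatrix of $H_{2n+2}$. ∎

### 5.2 Inclusion in NP

The proof has three steps.

First, whatever the goals are, the SUT can play in phases. In each phase she concedes a set $P$ of nodes. If the play leaves $P$, she can avoid $P$ from then on and still respect the bound, even when all of $P$ counts as visited (Lemma 5).

Second, she needs to remember little about the set $S$ conceded so far, because she will not return to it. Consider the goals $\{a_i,b\}$ with $b\notin S$. If $b$ is visited later, all these goals are covered. Otherwise, later nodes cover different goals from those that $S$ covered. The total gain already collected from this group is therefore all that matters. We show that, if none of the three $M$ families is admitted, a bounded number of such groups and a bounded number of nodes account for everything that $S$ covers (Lemma 8).

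Third, a witness needs only one entry per node and summary. With unary gains, there are polynomially many summaries. With binary gains, excluding $H$ leaves at most one group, and it suffices to keep the largest total that the SUT can afford. The summaries never underestimate the gain, so the verifier need not check that the play avoids earlier phases (Lemma 10).

### 5.3 Concurrent moves and chance

The tester and the SUT may also act at the same time, and the outcome may be random.

**Definition 5.** *(Concurrent game graph [4])* Each node has a finite nonempty set of actions for each player. For each pair of actions, a distribution over successor nodes is given explicitly. A strategy maps play prefixes to distributions over actions. The tester *achieves* an event *almost surely* if some strategy gives it probability 1 against all SUT strategies. He achieves it *limit surely* if, for every $\varepsilon>0$, some strategy gives it probability at least $1-\varepsilon$ against all SUT strategies. ∎

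In either mode, the MCG is the largest $m$ for which he achieves $f([\![\psi]\!])\ge m$.

**Theorem 2.** *The classification of Theorem 1 holds on concurrent game graphs, both for the almost-sure MCG and for the limit-sure MCG.*

In particular, node coverage remains NP-complete in both modes. Unless NP = PSPACE, this does not extend to intermediate probabilities.

**Theorem 3.** *Fix a rational $p$ with $0<p<1$. It is PSPACE-hard to decide whether the tester can ensure a gain above $c$ with probability at least $p$. This holds for distinct singleton goals, constant $\nu$, and turn-based graphs with one random node.*

Both theorems are proved in Appendix A.6.

## 6 Conclusion

We have determined the complexity of the MCG decision problem for all hereditary criteria. The NP bound known for node coverage extends until one of three families of matrices is admitted, or one of four when gains are binary. The boundary is unchanged for almost-sure and limit-sure guarantees in concurrent stochastic games. Our bound on the witness size passes through Ramsey's theorem, and we have not tried to optimize its exponent.

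# APPENDIX

## A Full proofs

Subsections A.1 to A.5 prove the upper bounds of Theorem 1. They use the game dynamics only through the four rules of Lemma 4. Subsection A.6 verifies these rules for concurrent games and proves Theorem 3.

### A.1 Playing in phases

A *bound* is a family $\mathcal D\subseteq2^V$ that is closed under subsets. For $T\subseteq V$, the family $\mathcal D/T=\{B\mid B\cup T\in\mathcal D\}$ is again a bound. Let $\mathsf{safe}(\mathcal D)$ be the set of nodes from which the tester cannot force $[\![\psi]\!]\notin\mathcal D$. Thus

$$\mathsf{mcg}(r)\le c\iff r\in\mathsf{safe}(\{B\mid f(B)\le c\}).$$

**Lemma 4.** *Let $\mathcal D,\mathcal D'$ be bounds and $P,X,U\subseteq V$.*

- **(R1)** *$\mathsf{safe}(\emptyset)=\emptyset$. If $v\in\mathsf{safe}(\mathcal D)$ and every member of $\mathcal D$ that contains $v$ lies in $\mathcal D'$, then $v\in\mathsf{safe}(\mathcal D')$.*
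- **(R2)** *If $U=\mathsf{safe}(\mathcal D)$, then $U\subseteq\mathsf{safe}(\mathcal D\cap2^U)$.*
- **(R3)** *If $P\in\mathcal D$ and $X\subseteq\mathsf{safe}(\mathcal D/P)$, then $\mathsf{safe}(2^{P\cup X})\subseteq\mathsf{safe}(\mathcal D)$.*
- **(R4)** *$\mathsf{safe}(2^U)$ is computable in polynomial time.*

*Proof.* (R1) follows from the definition, since every play from $v$ contains $v$.

For (R2), suppose that from $v$ the tester can force the play to leave $U$ or to satisfy $[\![\psi]\!]\notin\mathcal D$. At the first node outside $U$, if there is one, let him switch to a strategy that forces the node set of the suffix out of $\mathcal D$. As $\mathcal D$ is closed under subsets, this forces $[\![\psi]\!]\notin\mathcal D$. Hence $v\notin U$.

For (R3), fix a tester strategy and a starting node in $\mathsf{safe}(2^{P\cup X})$. The SUT has an answer that keeps the play in $P\cup X$. If this play avoids $X$, its node set lies within $P\in\mathcal D$. Otherwise, at its first node in $X$, she switches to an answer to the remainder of his strategy that puts the node set of the suffix in $\mathcal D/P$. All earlier nodes lie in $P$, so $[\![\psi]\!]\in\mathcal D$.

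For (R4), the set is the complement of the tester's attractor to $V-U$. ∎

For a fixed bound $\mathcal D$, write $L(T)=\mathsf{safe}(\mathcal D/T)$. Rule (R1) gives three facts:

- **(L1)** If $T\subseteq T'$, then $L(T')\subseteq L(T)$.
- **(L2)** If $u\in L(T)$, then $u\in L(T\cup\{u\})$.
- **(L3)** If $T\notin\mathcal D$, then $L(T)=\emptyset$.

**Lemma 5.** *If $v\in\mathsf{safe}(\mathcal D)$, then there are $P,X\subseteq V$ such that*

$$v\in P\in\mathcal D,\qquad v\in\mathsf{safe}(2^{P\cup X}),\qquad X\subseteq\mathsf{safe}\big((\mathcal D/P)\cap2^{V-P}\big).$$

*Proof.* Since $v\in L(\emptyset)$, there is an inclusion-maximal $T$ with $v\in L(T)$. Put

$$X=\bigcup_{T'\supsetneq T}L(T'),\qquad P=L(T)-X.$$

Maximality gives $v\in P$. By (L2), every node of $L(T)-T$ lies in $X$, so $P\subseteq T$. By (L3), $T\in\mathcal D$, and hence $P\in\mathcal D$. By (L1), $P\cup X=L(T)$, so (R2) and (R1) give $v\in\mathsf{safe}(2^{P\cup X})$.

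Let $x\in L(T')$ with $T'\supsetneq T$. By (R2), $x\in\mathsf{safe}((\mathcal D/T')\cap2^{L(T')})$. We have $\mathcal D/T'\subseteq\mathcal D/P$ and $L(T')\subseteq X\subseteq V-P$. Now (R1) gives the last claim. ∎

### A.2 Summaries

Fix a positive integer $h$, to be chosen in Lemma 9. Let $S\subseteq V$.

- A *petal* in $S$ of a set $K\subseteq V-S$ is a node $a\in S$ such that $K\cup\{a\}=F_q$ for some goal $q$. The set $K$ may be empty.
- A set $K\subseteq V-S$ is *heavy* for $S$ if it has at least $h$ petals in $S$. Let $\mathsf{hv}(S)$ be the family of heavy sets.
- A goal $q$ is *pooled* in $S$ if $|F_q\cap S|=1$ and $F_q-S$ is heavy. For heavy $K$, let $w_S(K)$ be the total gain of the pooled goals with $F_q-S=K$.
- Let $\mathsf{ex}(S)$ be the set of goals in $\mathsf{cov}(S)$ that are not pooled.

The *shape* of $S$ is the pair $(\mathsf{ex}(S),\mathsf{hv}(S))$. Write $S\preceq S'$ if the two sets have the same shape and $w_S(K)\le w_{S'}(K)$ for all heavy $K$. This can be checked in polynomial time, because every heavy set has the form $F_q-S$.

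We estimate the gain after a further set $B$ of nodes by

$$g_S(B)=\nu\big(\mathsf{ex}(S)\cup\mathsf{cov}(B)\big)+\sum_{K\in\mathsf{hv}(S),\ K\cap B=\emptyset}w_S(K).$$

**Lemma 6.** *For all $S,S',P,B\subseteq V$:*

1. *$g_S(B)\ge f(S\cup B)$, with equality if $S\cap B=\emptyset$.*
2. *If $S\cap P=\emptyset$, then $g_S(P\cup B)\le g_{S\cup P}(B)$.*
3. *If $S\preceq S'$, then $g_S(B)\le g_{S'}(B)$.*

*Proof.* A goal that is not pooled is counted once in $g_S(B)$ if $S\cup B$ covers it, and is not counted otherwise. A pooled goal $K\cup\{a\}$ is counted in the first term if it meets $B$, and in the sum if $K$ avoids $B$. It is thus counted twice if it meets $B$ exactly in $a$, and once otherwise. Therefore

$$g_S(B)=f(S\cup B)+\nu\big(\{q\text{ pooled in }S\mid F_q\cap B=F_q\cap S\}\big).\tag{1}$$

This proves item 1.

For item 2, apply (1) to both sides. The first terms agree. Let $F_q=K\cup\{a\}$ be pooled in $S$, with $a\in S$ and $F_q\cap(P\cup B)=\{a\}$. Since $a\notin P$, we have $F_q\cap P=\emptyset$ and $F_q\cap B=\{a\}$. The set $K$ avoids $S\cup P$ and keeps its petals. So $q$ is pooled in $S\cup P$ and contributes to the second term of $g_{S\cup P}(B)$.

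Item 3 follows from the definition. ∎

### A.3 Counting summaries

Call goals $q_1,\dots,q_m$ *diverse* if there are nodes $a_1,\dots,a_m$ such that

- $a_j\in F_{q_i}$ exactly when $i=j$, and
- the sets $F_{q_i}-\{a_i\}$ are pairwise distinct.

The next lemma is a form of the trace theorem of [1]. We include a proof for completeness.

**Lemma 7.** *For every $k$ there is a $d$ such that, if the goal matrix has none of $M_k^{=},M_k^{\neq},M_k^{>}$ as a submatrix, then every diverse list has at most $d$ goals.*

*Proof.* By Ramsey's theorem, choose $\rho$ such that every 2-coloring of the pairs of a $\rho$-element set has a monochromatic subset of size $k+1$. Put $d=2^{2\rho}$, and suppose that some diverse list has more than $d$ goals. Its sets $F_{q_i}-\{a_i\}$ are distinct and contain none of the nodes $a_j$.

Starting with this family of sets, do the following for $j=1,\dots,2\rho$. Choose a node $b_j$ that lies in some but not all of the remaining sets. It splits them into two nonempty parts. Keep a largest part, and select a set $K_j$ from the other one. At least half of the sets remain each time, so all steps are possible. The nodes $b_j$ are distinct. Renumber the goals so that $F_{q_j}=K_j\cup\{a_j\}$.

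For $i>j$, the node $b_j$ lies in exactly one of $K_i$ and $K_j$. Keep $\rho$ indices on which the truth value of $b_j\in K_j$ is constant. Among them, keep $k+1$ indices on which the truth value of $b_j\in K_i$, for $i<j$, is constant. Renumber them in order. The condition $b_j\in K_i$ is now equivalent to one of

$$i=j,\qquad i\neq j,\qquad i>j,\qquad i\le j.$$

The first three cases give $M_k^{=}$, $M_k^{\neq}$, and $M_k^{>}$. In the last case, reverse the numbering to obtain $i\ge j$. The rows $q_1,\dots,q_k$ and the columns $a_1,\dots,a_k,b_2,\dots,b_k$ then give $M_k^{>}$. Each case contradicts the assumption. ∎

**Lemma 8.** *Suppose that every diverse list has at most $d$ goals. Then $|\mathsf{hv}(S)|\le d$ for every $S$, and the number of shapes is at most*

$$(|V|+1)^{dh+(d+1)^2}\,(|V||Q|+1)^d.$$

*Proof.* For $U\subseteq V$, let $\Gamma(U)$ be the bipartite graph that joins each $K\subseteq V-U$ to its petals in $U$. A matching in $\Gamma(U)$ yields a diverse list, so it has at most $d$ edges. We choose $h\ge d+1$ throughout the rest of the paper, and the lemma is asserted for such $h$. Then any $d+1$ heavy sets could be matched greedily to distinct petals. Hence $|\mathsf{hv}(S)|\le d$.

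We next find a small $C\subseteq S$ that covers $\mathsf{ex}(S)$. There are two kinds of goals to cover.

**Goals that meet $S$ once.** Take a maximal matching in the part of $\Gamma(S)$ whose sets $K$ are not heavy. Let $C_1$ consist of all petals of the matched sets, so that $|C_1|\le dh$. Every edge of this part has a matched endpoint, and in either case its petal lies in $C_1$. Thus $C_1$ covers all goals of $\mathsf{ex}(S)$ that meet $S$ once.

**Goals that meet $S$ at least twice.** Call these goals *wide*. Let $C_2\subseteq S$ be a set of minimum size that covers them. Suppose that $|C_2|\ge(d+1)^2$.

We claim that, for every $T\subseteq C_2$ of size $d+1$, some goal $q$ satisfies $F_q\cap C_2\subseteq T$ and $|F_q\cap C_2|\ge2$. Suppose not. Then every wide goal missed by $C_2-T$ meets $C_2$ in a single node $a$. It gives an edge $(a,F_q-\{a\})$ of $\Gamma(C_2)$, and $F_q-\{a\}$ meets $S$. By König's theorem, at most $d$ endpoints cover these edges. Replace each such endpoint that is a set by one of its nodes in $S$. We obtain at most $d$ nodes of $S$ that cover all wide goals missed by $C_2-T$. Exchanging $T$ for them contradicts the minimality of $C_2$.

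Apply the claim to disjoint sets $T_1,\dots,T_{d+1}\subseteq C_2$. This gives goals $q_j$ and distinct nodes $a_j,b_j\in T_j$ that lie in $F_{q_i}$ exactly when $i=j$. The nodes $b_j$ distinguish the sets $F_{q_j}-\{a_j\}$. These $d+1$ goals are diverse, a contradiction. Hence $|C_2|<(d+1)^2$.

Put $C=C_1\cup C_2$. A pooled goal that is covered by $C$ has its petal in $C$, since heavy sets avoid $S$. Consequently,

$$\mathsf{ex}(S)=\mathsf{cov}(C)-\{q\mid F_q=K\cup\{a\}\text{ for some }K\in\mathsf{hv}(S),\ a\in C\}.$$

So $C$ and $\mathsf{hv}(S)$ determine the shape. We have $|C|\le dh+(d+1)^2$, and each of the at most $d$ heavy sets has the form $F_q-\{a\}$. The bound follows. ∎

**Lemma 9.** *Let $\mathcal C$ admit none of $M^{=},M^{\neq},M^{>}$. Assume that $\nu$ is unary, or that $\mathcal C$ does not admit $H$. Then there is an $h$, depending only on $\mathcal C$, for which the subsets of $V$ can be partitioned into polynomially many* types *with the following property: if $S,S'$ have the same type and $f(S)\le f(S')$, then $S\preceq S'$.*

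*Proof.* Lemma 7 provides a bound $d$ that depends only on $\mathcal C$.

For unary $\nu$, take $h=d+1$. Let the type of $S$ be its shape together with $w_S$. By Lemma 8, there are polynomially many shapes, each with at most $(\nu(Q)+1)^d$ types. Sets of the same type satisfy $S\preceq S'$.

If $H_k\notin\mathcal C$, take $h=\max(d+1,2k)$. Suppose that some $S$ has distinct heavy sets $K,K'$, say with $b\in K-K'$. Choose $k$ petals of $K$ and $k$ other petals of $K'$. The corresponding goals, restricted to these petals and $b$, form $H_k$. This is impossible, so every $S$ has at most one heavy set.

In this case, let the type of $S$ be its shape. We have $f(S)=\nu(\mathsf{ex}(S))+\sum_Kw_S(K)$, and the sum has at most one term. Within a type, $f(S)\le f(S')$ therefore implies $S\preceq S'$. ∎

### A.4 Witnesses

**Definition 6.** *(Witness)* A witness is a list of entries $(v,S,P,X)$, with $v\in V$ and $S,P,X\subseteq V$. Some entry has $v=r$, and every entry satisfies the following conditions.

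- **(W1)** $S\cap P=\emptyset$, $f(S\cup P)\le c$, and $v\in\mathsf{safe}(2^{P\cup X})$.
- **(W2)** For each $x\in X$, there is an earlier entry $(x,S',P',X')$ with $S\cup P\preceq S'$. ∎

By (R4), a witness can be checked in time polynomial in its length and the size of the game.

**Lemma 10.** *If a witness exists, then $\mathsf{mcg}(r)\le c$.*

*Proof.* Define the bound

$$\mathcal G_S=\{B\mid g_S(B')\le c\text{ for some }B'\supseteq B\}.$$

We show by induction along the list that every entry $(v,S,P,X)$ satisfies $v\in\mathsf{safe}(\mathcal G_S)$.

By (W1) and Lemma 6, $g_S(P)=f(S\cup P)\le c$, so $P\in\mathcal G_S$. Let $x\in X$, and take $S'$ from (W2). By induction, $x\in\mathsf{safe}(\mathcal G_{S'})$. For every $B'$, Lemma 6 gives

$$g_S(P\cup B')\le g_{S\cup P}(B')\le g_{S'}(B').$$

Thus $\mathcal G_{S'}\subseteq\mathcal G_S/P$, and $x\in\mathsf{safe}(\mathcal G_S/P)$ by (R1). Now (R3) yields $v\in\mathsf{safe}(\mathcal G_S)$.

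Finally, every $B\in\mathcal G_S$ has $f(B)\le c$, by item 1 of Lemma 6 and monotonicity of $f$. Apply (R1) to an entry with $v=r$. ∎

**Lemma 11.** *Under the assumptions of Lemma 9, if $\mathsf{mcg}(r)\le c$, then there is a witness of polynomial length.*

*Proof.* Let $\mathcal D_S=\{B\subseteq V-S\mid f(S\cup B)\le c\}$. Call $S$ *good for* $v$ if $v\in\mathsf{safe}(\mathcal D_S)$. The empty set is good for $r$. The *rank* of $S$ is the pair $(f(S),|S|)$, and ranks are compared lexicographically.

For each node $v$ and each type that contains a set good for $v$, choose such a set $S$ of greatest rank. Apply Lemma 5 to $v$ and $\mathcal D_S$ to obtain $P$ and $X$, and create the entry $(v,S,P,X)$. List the entries by nonincreasing rank of $S$. There are polynomially many, and one has $v=r$.

Condition (W1) follows from Lemma 5. For (W2), let $x\in X$. Since

$$(\mathcal D_S/P)\cap2^{V-P}=\mathcal D_{S\cup P},$$

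the set $S\cup P$ is good for $x$. Let $S'$ be the set chosen for $x$ and the type of $S\cup P$. Its rank is at least that of $S\cup P$, so Lemma 9 gives $S\cup P\preceq S'$. Moreover, $S\cup P$ has greater rank than $S$, because $P$ is nonempty and disjoint from $S$. The entry for $S'$ therefore comes earlier. ∎

### A.5 The remaining upper bounds

For turn-based games, the next lemma is known [3, 7]. We derive it from the four rules so that it also applies to concurrent games.

**Lemma 12.** *The MCG decision problem is in PSPACE for arbitrary goals and general $\nu$.*

*Proof.* Let $\mathcal D=\{B\mid f(B)\le c\}$. We compute $L(T)$ recursively, and the answer is whether $r\in L(\emptyset)$.

If $T\notin\mathcal D$, then $L(T)=\emptyset$. Otherwise, compute $X=\{u\notin T\mid u\in L(T\cup\{u\})\}$. By (L1) and (L2), $X=L(T)-T$. We claim that $L(T)=\mathsf{safe}(2^{T\cup X})$. The inclusion from left to right follows from (R2) and (R1). The converse is (R3) for the bound $\mathcal D/T$ and $P=T$.

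The recursion has depth at most $|V|+1$, and each level needs polynomial space by (R4). ∎

**Lemma 13.** *If $\mathcal C$ does not admit $I$, then $\mathrm{MCG}(\mathcal C)$ is in PTIME for general $\nu$.*

*Proof.* Let $I_k\notin\mathcal C$. Given $S$, take a minimal $S'\subseteq S$ with $\mathsf{cov}(S')=\mathsf{cov}(S)$. For each $a\in S'$, some goal meets $S'$ exactly in $a$. Hence $|S'|<k$, and there are at most $(|V|+1)^{k-1}$ sets of the form $\mathsf{cov}(S)$.

Extend each node by the set of goals covered so far. The reachable part of the resulting graph has polynomial size and can be built by forward search. The added component is determined by the play prefix, so strategies in the two games correspond. Apply (R4) to the set of extended nodes whose covered goals have total gain at most $c$. ∎

*Proof of Theorem 1.* The lower bounds are Lemmas 1 to 3. Membership in NP follows from Lemmas 10 and 11. The other upper bounds are Lemmas 12 and 13. ∎

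### A.6 Concurrent and stochastic games

*Proof of Theorem 2.* A turn-based game is a special concurrent game. By determinacy of reachability games, for each $c$ one of its players has a deterministic strategy that wins every play conforming to it. Both new guarantees thus equal the ordinary MCG on these games, and the lower bounds carry over.

For the upper bounds, fix one of the two modes. Let $\mathsf{safe}(\mathcal D)$ be the set of nodes from which the tester does not achieve $[\![\psi]\!]\notin\mathcal D$ in that mode. It suffices to prove Lemma 4 again.

Rule (R1) is immediate. Rule (R4) holds because the almost-sure and limit-sure winning regions of concurrent reachability games are computable in polynomial time [4].

For (R2), let $U=\mathsf{safe}(\mathcal D)$, and suppose that the tester achieves $[\![\psi]\!]\notin\mathcal D\cap2^U$ from $v$. Take $\varepsilon=0$ in the almost-sure mode, and any $\varepsilon>0$ in the limit-sure mode. He starts with a strategy that fails to give this event with probability at most $\varepsilon$. At the first node outside $U$, he switches to a strategy under which the node set of the suffix lies in $\mathcal D$ with probability at most $\varepsilon$.

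Fix an SUT strategy. The switch does not affect the probability of $[\![\psi]\!]\in\mathcal D\cap2^U$, which is at most $\varepsilon$. Conditioned on any prefix that has just left $U$ for the first time, $[\![\psi]\!]\in\mathcal D$ has probability at most $\varepsilon$. Altogether, $[\![\psi]\!]\in\mathcal D$ has probability at most $2\varepsilon$. Hence $v\notin U$.

For (R3), we unfold the definition. In the almost-sure mode, $v\in\mathsf{safe}(\mathcal D)$ means that every tester strategy has an answer that gives $[\![\psi]\!]\in\mathcal D$ positive probability. In the limit-sure mode, it means that this probability can be made at least some $\eta>0$ that is independent of his strategy.

Let $v\in\mathsf{safe}(2^{P\cup X})$ and fix a tester strategy. Choose an answer that keeps the play in $P\cup X$ with probability $\alpha>0$. Let $\alpha_0$ be the probability of staying in $P-X$ forever. Let $\phi$ range over the prefixes that end in $X$ and otherwise lie in $P-X$, and let $\alpha_\phi$ be the probability of $\phi$. Then $\alpha_0+\sum_\phi\alpha_\phi\ge\alpha$.

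After $\phi$, let the SUT switch to an answer to the remainder of his strategy that puts the node set of the suffix in $\mathcal D/P$ with probability $\beta_\phi>0$. This leaves $\alpha_0$ and all $\alpha_\phi$ unchanged, so

$$\Pr\big([\![\psi]\!]\in\mathcal D\big)\ \ge\ \alpha_0+\sum_\phi\alpha_\phi\beta_\phi\ >\ 0.$$

This settles the almost-sure mode. In the limit-sure mode, since $X$ is finite, we can ensure $\alpha\ge\eta$ and $\beta_\phi\ge\eta$ for one $\eta>0$ that is independent of his strategy. The probability is then at least $\eta^2$. ∎

*Proof of Theorem 3.* We adapt the satisfiability gadget of [9] to a quantified formula in CNF with variables $x_1,\dots,x_n$ and nonempty clauses. Let $e_i$ be the number of existential variables among $x_1,\dots,x_i$. The play starts in $u_1$, and the graph is as follows.

- For $i\in[1,n]$, the node $u_i$ belongs to the tester if $x_i$ is existential, and to the SUT otherwise. Its successors are the literal nodes $x_i$ and $\bar x_i$, and both lead to $u_{i+1}$.
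- The node $u_{n+1}$ is random. It leads to a node $y$ with probability $p$, and to an absorbing node otherwise.
- At $y$, the SUT chooses a clause, and the tester chooses a literal $\ell$ in it. If $\ell$ is a literal of $x_i$, a path of $e_i+1$ padding nodes, private to $\ell$, leads to the node of the *opposite* literal.

The literal nodes and the padding nodes are singleton goals of gain 1. Put $c=n+e_n+1$.

At the first visit to $u_{n+1}$, the players have chosen an assignment and the gain is $n$. Suppose that the play continues through $y$ and a literal $\ell$ of $x_i$. By the second visit to $u_{n+1}$, the gain has grown by $e_i+1$ for the padding, by 1 if $\ell$ is true, and by 1 for each later variable whose owner makes the opposite choice this time.

If the formula is true, the tester ensures a satisfying assignment, chooses a true literal, and reverses all his later choices. With probability at least $p$, he gains at least

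$$n+(e_i+1)+1+(e_n-e_i)=c+1.$$

If the formula is false, the SUT ensures that some clause is false, chooses it, and repeats her own choices. The gain is then at most $c$ up to the second visit to $u_{n+1}$. A larger gain requires two moves to $y$, which has probability $p^2<p$. ∎
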